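# Accelerating SGD with aggregated momentum: optimal rates for over-parameterized least squares

Claude

*Autonomous unpublished manuscript*

## Abstract

For least squares under interpolation, the MaSS algorithm of Liu and Belkin converges at the rate $\exp(-t/\sqrt{\kappa_m\tilde\kappa_m})$ with mini-batches of size $m$. We improve this rate, and we identify the best rate available to gradient methods with preset coefficients on Gaussian data.

Our algorithm is a weighted form of aggregated momentum with $O(\log\kappa)$ buffers. It reduces the loss by a factor $\varepsilon$ in $O\big((\kappa_\star/m+\sqrt\kappa)\log\frac1\varepsilon\big)$ iterations, where $\kappa_\star$ is a new condition number that measures gradient noise separately at each scale of the spectrum. Only finite fourth moments are required. Up to an absolute constant, this rate is never worse than that of MaSS, and it can be polynomially better. For Gaussian data with eigenvalues $i^{-2}$, $i\le d$, it replaces $d^{3/2}$ by $d\log^2d$. Every tuning of single-buffer accelerated SGD needs order $d^{4/3}$ on this problem.

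We prove a matching lower bound for every Gaussian spectrum, in the worst case over the covariances it dominates. The bound allows unlimited memory and time-varying coefficients. As a consequence, the optimal rate scales linearly with the batch size until it saturates, with no regime of diminishing returns.

## 1 Introduction

When a model can fit its training data exactly, the noise of a stochastic gradient vanishes at the solution, and SGD with a constant step size converges exponentially [3]. How much can momentum improve the exponent?

For least squares, the standard answer involves the stochastic condition number $\kappa_1$ and the statistical condition number $\tilde\kappa\le\kappa_1$. Jain et al. [2] reduced the number of samples per constant-factor decrease of the error from $\kappa_1$ to $\sqrt{\kappa_1\tilde\kappa}$. Liu and Belkin [1] proved the iteration bound $\sqrt{\kappa_m\tilde\kappa_m}$ for MaSS at every batch size $m$. Both algorithms combine one momentum buffer with a plain gradient step.

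We show that additional buffers give a substantially better exponent. Let $\mu$ be the smallest non-zero eigenvalue of the Hessian, $\kappa$ the condition number, and $J=\lfloor\log_4\kappa\rfloor$. Starting from $\mathbf v^{(j)}_0=0$, *weighted aggregated momentum* (WAM) performs

$$
\begin{aligned}
\mathbf v^{(j)}_{t+1}&\leftarrow(1-2^j\beta)\,\mathbf v^{(j)}_t+\tilde\nabla_m f(\mathbf w_t),\qquad j=0,\dots,J,\\
\mathbf w_{t+1}&\leftarrow\mathbf w_t-\frac{\beta^2}{\mu}\sum_{j=0}^Jp_j\mathbf v^{(j)}_{t+1}.
\end{aligned}\tag{1}
$$

All buffers share one stochastic gradient. With equal weights $p_j$, this is an instance of the aggregated momentum of Lucas et al. [8]. Our contribution is the choice of parameters, the resulting rate, and the proof of its optimality.

Our main result is the iteration bound

$$
O\Big(\Big(\frac{\kappa_\star}{m}+\sqrt\kappa\Big)\log\frac1\varepsilon\Big),\qquad\text{where }\ \kappa_\star\le68\sqrt{\kappa_1\tilde\kappa}.\tag{2}
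$$

It holds under the assumptions of the acceleration theorem of [1]. For Gaussian data with eigenvalues $\lambda_1\ge\dots\ge\lambda_d=\mu$,

$$
\kappa_\star\asymp\Big(\sum_{i=1}^d i^{-1/2}(\lambda_i/\mu)^{1/4}\Big)^2.\tag{3}
$$

We also show that (2) cannot be improved by any number of buffers, any preset schedule, or any averaging scheme. This lower bound concerns methods whose scalar coefficients are fixed before the data are seen. It does not apply to preconditioned or adaptive methods. The absolute constants in our bounds are large, and we have not optimized them.

Section 2 defines $\kappa_\star$. Section 3 gives the lower bound, and Section 4 analyzes WAM. Section 5 treats the batch size, and Section 6 works out power-law spectra. Full proofs are in the appendices.

### 1.1 Related Work

Heavy Ball and Nesterov momentum need not improve on SGD at batch size one [4, 1]. The accelerated scheme of [2] was recently extended to generalized linear prediction [18]. Garg and Dereziński [5] show that classical momentum needs $\tilde O(\kappa_f/m+\sqrt{\kappa_f})$ iterations, where in our setting $\kappa_f=\sup\|\mathbf x\|^2/\mu\ge\kappa_1$. Since $\kappa_\star=O(\kappa_1)$ and $\kappa\le\kappa_1$, the bound (2) is at least as good up to a constant.

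For spectra $\lambda_i\asymp i^{-\nu}$, a single buffer can be tuned more effectively than in [1, 2]; see [10, 11, 7]. Morwani et al. [6] prove lower bounds that limit such tuning. Wan and Fang [7], who allow label noise, get past the single-buffer exponent with a low-rank preconditioner, and their polynomial gains use polynomially many stored vectors. WAM stores logarithmically many.

The work closest in spirit is Yarotsky's corner gradient descent [9]. For infinite-dimensional power-law problems, it uses infinite memory, and finite-memory approximations of it, to multiply the exponent of a sublinear rate by a factor below $\min(2,\nu)$. The idea that many time scales can reconcile acceleration with sampling noise appears there, and the same threshold $\min(2,\nu)$ appears in Section 6. Our results give non-asymptotic exponential rates for arbitrary spectra, together with a matching lower bound.

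Sums of square roots of curvatures also govern accelerated coordinate descent [12] and zeroth-order methods [13], which use different oracles.

Our proofs borrow several known tools. Adding a cross term to an energy is the basic device of hypocoercivity [17]. Describing methods with preset coefficients by polynomials is classical; see [14]. Volterra recursions for the loss appear in [15, 10]. The differential inequality in Appendix B follows Carleman's method [16].

## 2 Notations and Preliminaries

Let $(\mathbf x,y)$ be drawn from a distribution with $\mathbb E\|\mathbf x\|^4<\infty$, for example the uniform distribution on a training set. Interpolation means that $y=\langle\mathbf w^*,\mathbf x\rangle$ almost surely. With $H=\mathbb E[\mathbf x\mathbf x^T]$, the loss is

$$f(\mathbf w)=\tfrac12\mathbb E(\langle\mathbf w,\mathbf x\rangle-y)^2=\tfrac12\|\mathbf w-\mathbf w^*\|_H^2 .$$

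Each stochastic gradient uses $m$ fresh independent samples:

$$\tilde\nabla_mf(\mathbf w)=\frac1m\sum_{l=1}^m\mathbf x_l\mathbf x_l^T(\mathbf w-\mathbf w^*).$$

Components in the kernel of $H$ affect neither the loss nor the gradients. We therefore restrict to the range of $H$ and assume $H\succ0$. Its eigenvalues are $L=\lambda_1\ge\dots\ge\lambda_d=\mu$, and $\kappa=L/\mu$. The symbol $\asymp$ hides absolute constants, except in Section 6, where they may depend on $\nu$.

**Stochastic Condition Numbers.** As in [1, 2], let $\kappa_1$ and $\tilde\kappa$ be the least numbers with

$$\mathbb E[\|\mathbf x\|^2\mathbf x\mathbf x^T]\preceq\mu\kappa_1H,\qquad\mathbb E[\|\mathbf x\|^2_{H^{-1}}\mathbf x\mathbf x^T]\preceq\tilde\kappa H .$$

They satisfy $\kappa\le\kappa_1$ and $1\le\tilde\kappa\le\kappa_1$. Their mini-batch versions are

$$\kappa_m=\frac{\kappa_1+(m-1)\kappa}{m},\qquad\tilde\kappa_m=\frac{\tilde\kappa+m-1}{m}.$$

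### 2.1 The Multiscale Condition Number

For $k=0,\dots,J$, *band $k$* consists of the eigenvalues in $[4^k\mu,4^{k+1}\mu)$. Let $n_k$ be their number and $\Pi_k$ the corresponding spectral projection.

**Definition 1.** Let $\tau_k\ge0$ be the least number with

$$\mathbb E[\|\Pi_k\mathbf x\|^2\mathbf x\mathbf x^T]\preceq2^k\mu\,\tau_kH .$$

The *multiscale condition number* is $\kappa_\star:=\big(\sum_{k=0}^J\sqrt{\tau_k}\big)^2$.

The algorithm never computes the projections $\Pi_k$.

**Proposition 1.**

(a) For every distribution, $\kappa_\star\le68\sqrt{\kappa_1\tilde\kappa}$. Hence, for every $m$,

$$\max\{\kappa_\star/m,\sqrt\kappa\}\le68\sqrt{\kappa_m\tilde\kappa_m}.$$

(b) Let $K(H):=\big(\sum_k\sqrt{2^kn_k}\big)^2$. If $\mathbf x\sim\mathcal N(0,H)$, then $2^kn_k\le\tau_k\le12\cdot2^kn_k$. Hence $K(H)\le\kappa_\star\le12K(H)$, and (3) holds.

The proof is in Appendix A.

## 3 Limits of Acceleration by Momentum

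We first determine how much momentum could possibly achieve.

**Definition 2.** A *linear method* with $T$ steps consists of batch sizes $m_0,\dots,m_{T-1}$ and real numbers $\gamma_{t,s}$, all fixed in advance. It computes

$$\mathbf w_t=\mathbf w_0-\sum_{s<t}\gamma_{t,s}\tilde\nabla_{m_s}f(\mathbf w_s),\qquad t=1,\dots,T,$$

and outputs $\mathbf w_T$. It uses $N=\sum_sm_s$ samples.

This class contains SGD, Heavy Ball, SGD+Nesterov, MaSS and WAM, with any preset schedules, restarts and output averaging.

Let $\mathcal G(H)$ be the family of problems with arbitrary $\mathbf w^*$ and

$$\mathbf x\sim\mathcal N(0,H'),\qquad\mu I\preceq H'\preceq H .$$

A method is *$\varepsilon$-accurate on $\mathcal G(H)$* if $\mathbb Ef(\mathbf w_T)\le\varepsilon f(\mathbf w_0)$ for every problem in the family. Its coefficients may depend on $H$ and $\varepsilon$. Some uncertainty about the eigenvalues is necessary for a bound of the following kind: with exact gradients, the step sizes $1/\lambda_1,\dots,1/\lambda_d$ solve the problem in $d$ steps.

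**Theorem 1 (Lower bound for linear methods).** For every $H\succ0$ and $\varepsilon\in(0,1)$, a linear method that is $\varepsilon$-accurate on $\mathcal G(H)$ satisfies

$$N\ge2^{-16}K(H)\log\frac1\varepsilon\qquad\text{and}\qquad T\ge\frac{\sqrt\kappa-1}{4}\log\frac1\varepsilon .$$

The second inequality is the classical Chebyshev bound. The first is new. Both are proved in Appendix B.

The idea is as follows. The mean error of a linear method is $\psi(H')(\mathbf w_0-\mathbf w^*)$ for a polynomial $\psi$ with $\psi(0)=1$. Convergence of the mean forces $\psi$ to be small on $[\mu,L]$. We show that convergence in mean square also restricts the growth of $\psi$ in the complex plane. Growth near each eigenvalue must be paid for with samples, and all eigenvalues draw on the same budget $N$. A polynomial that drops from $1$ to $\sqrt\varepsilon$ between $0$ and $\mu$ must grow quickly away from the positive axis, so this budget has to be large.

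**Remark 1.** Take $H=\mathrm{diag}(L,\dots,L,\mu)$ with $d\ge2$. Every problem in $\mathcal G(H)$ has $\tilde\kappa=d+2$ and $\kappa_1\le(d+2)\kappa$, while $K(H)\ge(d-1)\sqrt\kappa/2$. So linear methods need order $\sqrt{\kappa_1\tilde\kappa}\log\frac1\varepsilon$ samples on this family. A general improvement of [1, 2] at batch size one must therefore use more information than $\kappa_1$ and $\tilde\kappa$.

## 4 WAM: Accelerating SGD at Every Scale

Under (1), the error along an eigenvector in band $k$ oscillates at a frequency of about $2^k\beta$. The $k$-th buffer forgets at this same rate, so it damps the oscillation, at a rate proportional to $p_k2^k\beta$. The weights distribute a fixed total amount of damping among the bands.

**Assumptions.** We use only the setting of Section 2. In this section, $L$ may be replaced by any upper bound on $\lambda_1$, and the $\tau_k$ by any upper bounds on them.

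**Theorem 2 (Convergence of WAM).** Suppose that $\sum_jp_j\le1$, that $p_j\ge2^{-j}/4$ for all $j$, and that

$$0<\beta\le\frac1{8\sqrt\kappa},\qquad\beta\sum_{j=0}^J\frac{\tau_j}{p_j}\le\frac m{256}.\tag{4}$$

Put $\alpha=\beta/512$, $n=\lceil1/\alpha\rceil$ and $\bar{\mathbf w}_t=\frac1n\sum_{s=t}^{t+n-1}\mathbf w_s$. Then for all $t\ge0$,

$$\mathbb Ef(\mathbf w_t)\le6\sqrt\kappa\,(1-\alpha)^tf(\mathbf w_0),\qquad\mathbb Ef(\bar{\mathbf w}_t)\le(1-\alpha)^tf(\mathbf w_0).$$

*Proof sketch.* For each eigenvector we construct a quadratic form in the error and the buffers that contracts under a noiseless step. A weighted sum $\mathcal F_t$ of these forms satisfies

$$\mathbb E\mathcal F_{t+1}\le(1-\alpha)\mathbb E\mathcal F_t+\Big(\frac{2\beta}m\sum_j\frac{\tau_j}{p_j}-\frac1{64}\Big)\mathbb E\|\mathbf w_t-\mathbf w^*\|_H^2 .$$

The bracket is at most $-1/128$ by (4), and both claims follow. Appendix C contains the full proof. ∎

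**Hyper-parameter Selection.** To allow a large $\beta$, the sum $\sum_j\tau_j/p_j$ should be small. By Cauchy–Schwarz, its infimum subject to $\sum_jp_j\le1$ is $\kappa_\star$, corresponding to $p_j\propto\sqrt{\tau_j}$. We reserve half of the weight for the constraints $p_j\ge2^{-j}/4$ and set

$$p_j^*=\frac{2^{-j}}4+\frac12\sqrt{\frac{\tau_j}{\kappa_\star}},\qquad\beta^*(m)=\min\Big\{\frac m{512\,\kappa_\star},\ \frac1{8\sqrt\kappa}\Big\}.\tag{5}$$

Then $\sum_jp_j^*\le1$ and $\sum_j\tau_j/p_j^*\le2\kappa_\star$, so Theorem 2 applies. This proves our main result.

**Theorem 3 (Acceleration of WAM).** With the parameters (5), the conclusions of Theorem 2 hold with

$$\frac1\alpha=\max\Big\{2^{18}\,\frac{\kappa_\star}m,\ 2^{12}\sqrt\kappa\Big\}.$$

In particular, for $\varepsilon\le1/2$, the averaged output has expected loss at most $\varepsilon f(\mathbf w_0)$ after $O\big((\kappa_\star/m+\sqrt\kappa)\log\frac1\varepsilon\big)$ iterations.

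**Remark 2 (Comparison with MaSS).** By Proposition 1(a), $1/\alpha=O(\sqrt{\kappa_m\tilde\kappa_m})$ for every distribution and batch size. The exponent also applies to $\mathbb E\|\mathbf w_t-\mathbf w^*\|^2\le2\mathbb Ef(\mathbf w_t)/\mu$, the quantity studied in [1]. The price is $J+1$ buffers and $O(d(m+J))$ operations per iteration, against $O(dm)$ for MaSS.

**Remark 3 (Weights that ignore the spectrum).** The choice $p_j=2^{-j}/4+1/(2J+2)$ gives $\sum_j\tau_j/p_j\le2(J+1)\kappa_\star$. Given $\mu$ and $L$, only the scalar $\beta$ is then left to tune, and at most a factor $J+1$ is lost.

## 5 Linear Scaling without Diminishing Returns

Together, Theorems 1 and 3 determine the optimal dependence on the batch size.

**Theorem 4 (Optimality of WAM).** Let $H\succ0$ have $\kappa\ge2$, and let $\kappa_\star$ be the multiscale condition number of $\mathcal N(0,H)$. For $m\ge1$ and $\varepsilon\le1/2$, let $T^*$ be the least number of steps of a linear method with batch size $m$ that is $\varepsilon$-accurate on $\mathcal G(H)$. Then

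$$T^*\asymp\Big(\frac{\kappa_\star}m+\sqrt\kappa\Big)\log\frac1\varepsilon ,$$

and WAM with averaged output attains this order.

*Proof.* The lower bound follows from Theorem 1 with $N=mT$, and Proposition 1(b).

For the upper bound we need one tuning for the whole family. Let $\bar n_k=\sum_{j\ge k}n_j$. If $\mu I\preceq H'\preceq H$, then $H'$ has smallest eigenvalue $\mu$. By Weyl's monotonicity theorem, it has at most $\bar n_k$ eigenvalues in band $k$. Thus $\bar\tau_k=12\cdot2^k\bar n_k$ bounds $\tau_k$ throughout $\mathcal G(H)$. Inequality (6) in Appendix A gives $(\sum_k\sqrt{\bar\tau_k})^2\le144K(H)\le144\kappa_\star$. Apply Theorem 3 with the bounds $\bar\tau_k$. ∎

There is therefore a single critical batch size, $m^*=\kappa_\star/\sqrt\kappa$.

**Linear Scaling: $m\le m^*$.** The iteration count is proportional to $1/m$, and the total number of samples stays of order $\kappa_\star\log\frac1\varepsilon$. The weights $p_j^*$ do not depend on $m$, while $\beta^*$ is proportional to $m$.

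**Saturation: $m\ge m^*$.** The iteration count has the order $\sqrt\kappa\log\frac1\varepsilon$ of Nesterov's method with exact gradients.

The MaSS guarantee has a third regime, with sublinear gains, between $m_1^*=\min(\kappa_1/\kappa,\tilde\kappa)$ and $m_2^*=\max(\kappa_1/\kappa,\tilde\kappa)$ [1]. The lower bounds of [6] display a similar regime for single-buffer methods. Theorem 4 shows that additional buffers remove it. Moreover, Proposition 1(a) gives $m^*\le68\sqrt{m_1^*m_2^*}$. Up to a constant, WAM thus reaches the full-batch rate by the geometric midpoint of that regime.

## 6 Evaluation on Power-Law Spectra

Let $\mathbf x\sim\mathcal N(0,H)$ with $\lambda_i=i^{-\nu}$ for $i\le d$, where $\nu>1$. Then $\kappa=d^\nu$, $\kappa_1\asymp d^\nu$ and $\tilde\kappa=d+2$. By (3),

$$\kappa_\star\asymp d^{\nu/2}\Big(\sum_{i\le d}i^{-1/2-\nu/4}\Big)^2 .$$

The table gives the order of the inverse convergence exponent at batch size one.

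| | $1<\nu<2$ | $\nu=2$ | $\nu>2$ |
|---|---|---|---|
| SGD [3] | $d^\nu$ | $d^2$ | $d^\nu$ |
| Guarantee for MaSS and ASGD [1, 2] | $d^{(\nu+1)/2}$ | $d^{3/2}$ | $d^{(\nu+1)/2}$ |
| Lower bound for one buffer [6] | $d^{\nu^2/(2\nu-1)}$ | $d^{4/3}$ | $d^{\nu^2/(2\nu-1)}$ |
| **WAM (Theorem 3)** | $d$ | $d\log^2d$ | $d^{\nu/2}$ |

The third row is Theorem 2 of [6]. It bounds the spectral gap of the covariance recursion for one buffer plus a gradient step, over all constant parameter choices. We use it only for comparison. Since $\nu^2/(2\nu-1)>\max(1,\nu/2)$, WAM improves on it by a power of $d$ for every $\nu>1$.

For $\nu<2$, WAM needs $O(d\log\frac1\varepsilon)$ samples, the same order as SGD on perfectly whitened data. For $\nu>2$, it attains the order of the full-gradient Nesterov rate with one sample per iteration.

## A Proof of Proposition 1

(a) We have $\|\Pi_k\mathbf x\|^2\le\|\mathbf x\|^2$ and $\|\Pi_k\mathbf x\|^2\le4^{k+1}\mu\|\mathbf x\|^2_{H^{-1}}$. Therefore

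$$\tau_k\le\min\{2^{-k}\kappa_1,\,2^{k+2}\tilde\kappa\}=2\sqrt{\kappa_1\tilde\kappa}\;2^{-|k-k_0|},$$

where $k_0$ is the real number at which the two bounds agree. Let $q=2^{-1/2}$ and let $\sigma$ be the fractional part of $k_0$. By convexity in $\sigma$,

$$\sum_{k\in\mathbb Z}q^{|k-k_0|}=\frac{q^\sigma+q^{1-\sigma}}{1-q}\le\frac{1+q}{1-q}=3+2\sqrt2 .$$

The first claim follows from $2(3+2\sqrt2)^2<68$. The second follows from $\kappa_m\ge\max(\kappa_1/m,\kappa)$ and $\tilde\kappa_m\ge\max(\tilde\kappa/m,1)$.

(b) For Gaussian data and symmetric $A$,

$$\mathbb E[(\mathbf x^TA\mathbf x)\,\mathbf x\mathbf x^T]=\mathrm{tr}(AH)H+2HAH .$$

Taking $A=\Pi_k$ gives $2^k\mu\tau_k=\mathrm{tr}(\Pi_kH)+2\|\Pi_kH\|$. This lies between $4^k\mu n_k$ and $12\cdot4^k\mu n_k$, as claimed.

For (3), put $\bar n_k=\sum_{j\ge k}n_j$. Since $\sqrt{\bar n_k}\le\sum_{j\ge k}\sqrt{n_j}$,

$$\sqrt{K(H)}\le\sum_k\sqrt{2^k\bar n_k}\le\sum_j\sqrt{n_j}\sum_{k\le j}2^{k/2}\le(2+\sqrt2)\sqrt{K(H)}.\tag{6}$$

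Now $\sqrt{\bar n_k}\asymp\sum_{i\le\bar n_k}i^{-1/2}$, and $i\le\bar n_k$ holds exactly when $\lambda_i\ge4^k\mu$. Hence

$$\sum_k\sqrt{2^k\bar n_k}\asymp\sum_ii^{-1/2}\sum_{k\ge0:\,4^k\mu\le\lambda_i}2^{k/2}\asymp\sum_ii^{-1/2}(\lambda_i/\mu)^{1/4}.\qquad∎$$

## B Proof of Theorem 1

*Setup.* Fix an $\varepsilon$-accurate linear method, and work in an eigenbasis of $H$. Put $\ell=\frac12\log\frac1\varepsilon$. Define polynomials by

$$\psi_t(z)=1-z\sum_{s<t}\gamma_{t,s}\psi_s(z).$$

Then $\psi_t(0)=1$ and $\deg\psi_t\le t$.

The proof rests on two lemmas. The first divides the samples among the eigenvalues.

**Lemma 1.** Choose any $\lambda_i'\in[\mu,\lambda_i]$, $i=1,\dots,d$. Then $\psi_T(\lambda_i')^2\le\varepsilon$ for all $i$. Moreover, there are $N_i\ge0$ with $\sum_iN_i=N$ such that

$$|\psi_T(z)|^2\le\exp\big(-\ell+N_i\,|z/\lambda_i'-1|^2\big)\qquad\text{for all }z\in\mathbb C\text{ and all }i.$$

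The second shows that such bounds cannot be strong at all scales at once.

**Lemma 2.** Let $P$ be a polynomial with $P(0)=1$, and let $U=1+\ell^{-1}\log|P|^2$. Suppose that $A_0,\dots,A_J\ge1$ and that, for $1\le k\le J$,

$$U(re^{\mathrm i\phi})\le A_k|e^{\mathrm i\phi}-1|^2\qquad\text{for all }r\in[4^{k-1},4^k],\ \phi\in\mathbb R .$$

Then $\sum_{k=0}^J2^k/A_k\le2^{15}$.

### Proof of Lemma 1

*Step 1: a scalar recursion.* For fixed real $\lambda$, consider the triangular system

$$y_t=y_0-\sum_{s<t}\gamma_{t,s}(\lambda y_s+\xi_s).$$

By linearity, there are real numbers $q_{t,s}(\lambda)$ such that, for all complex inputs, its solution is

$$y_t=\psi_t(\lambda)y_0+\sum_{s<t}q_{t,s}(\lambda)\xi_s.\tag{7}$$

The sequence $y_t=\psi_t(z)$ solves the system with $y_0=1$ and $\xi_s=(z-\lambda)\psi_s(z)$. Therefore

$$\psi_t(z)=\psi_t(\lambda)+(z-\lambda)\sum_{s<t}q_{t,s}(\lambda)\psi_s(z).\tag{8}$$

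*Step 2: second moments.* Run the method with $H'=\mathrm{diag}(\lambda_i')$. Write $\mathbf e_t=\mathbf w_t-\mathbf w^*$ and $\boldsymbol\xi_t=\tilde\nabla_{m_t}f(\mathbf w_t)-H'\mathbf e_t$. The $\boldsymbol\xi_t$ are martingale differences. By the Gaussian fourth-moment formula,

$$\mathbb E[\xi_{t,i}^2\mid\text{past}]=\frac{\lambda_i'}{m_t}\big(\|\mathbf e_t\|_{H'}^2+\lambda_i'e_{t,i}^2\big).$$

Let $r_{t,i}=\lambda_i'\,\mathbb Ee_{t,i}^2$ and $R_t=\sum_ir_{t,i}=2\mathbb Ef(\mathbf w_t)$. Applying (7) to each coordinate gives

$$r_{t,i}=\psi_t(\lambda_i')^2r_{0,i}+\sum_{s<t}\frac{\big(\lambda_i'q_{t,s}(\lambda_i')\big)^2}{m_s}(R_s+r_{s,i}).\tag{9}$$

*Step 3: choice of the initial error.* By (9), the vectors $\mathbf r_t=(r_{t,i})_i$ satisfy $\mathbf r_T=B\mathbf r_0$ for a matrix $B$ with non-negative entries that does not depend on $\mathbf r_0$. Every non-negative $\mathbf r_0$ arises from some $\mathbf w^*$. Accuracy therefore implies that each column of $B$ sums to at most $\varepsilon$. In particular, $\psi_T(\lambda_i')^2\le B_{ii}\le\varepsilon$.

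Choose $\mathbf w^*$ so that

$$\mathbf r_0=\sum_{l\ge0}\varepsilon^{-l/2}B^l\mathbf 1 .$$

The series converges in $\ell_1$, all its coordinates are positive, and $B\mathbf r_0=\sqrt\varepsilon(\mathbf r_0-\mathbf 1)$. Thus

$$r_{T,i}\le e^{-\ell}r_{0,i}\qquad\text{for every }i.\tag{10}$$

Also $R_t>0$ for all $t$. Indeed, at a first time $t$ with $R_t=0$, equation (9) would force $\psi_t(\lambda_1')=0$ and $q_{t,s}(\lambda_1')=0$ for all $s<t$. Then (8) would give $\psi_t\equiv0$, contradicting $\psi_t(0)=1$.

*Step 4: dividing the samples.* Define

$$N_i=\sum_{t<T}m_t\,\frac{r_{t,i}}{R_t},$$

so that $\sum_iN_i=N$. Fix $i$ and $z$, put $\zeta=z/\lambda_i'-1$, and let

$$Y_t=\frac1{r_{0,i}}+|\zeta|^2\sum_{s<t}\frac{m_s|\psi_s(z)|^2}{R_s}.$$

Cauchy–Schwarz in (8), followed by (9), gives

$$|\psi_t(z)|^2\le\Big(\psi_t(\lambda_i')^2r_{0,i}+\sum_{s<t}\frac{(\lambda_i'q_{t,s}(\lambda_i'))^2R_s}{m_s}\Big)Y_t\le r_{t,i}Y_t .$$

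Consequently $Y_{t+1}\le(1+|\zeta|^2m_tr_{t,i}/R_t)\,Y_t$, and so $Y_T\le e^{N_i|\zeta|^2}/r_{0,i}$. By (10),

$$|\psi_T(z)|^2\le r_{T,i}Y_T\le e^{-\ell+N_i|\zeta|^2}.\qquad∎$$

### Proof of Lemma 2

*Step 1: a smooth subharmonic function.* Let $\chi(x)=x-\arctan x$ for $x\ge0$, and $\chi(x)=0$ for $x\in[-\infty,0]$. This function is convex and $C^2$, and $0\le\chi(x)\le\max(x,0)$.

Put $g=\chi(U)$. Near the zeros of $P$, the function $g$ vanishes. Elsewhere $U$ is harmonic, so $\Delta g=\chi''(U)|\nabla U|^2\ge0$. Hence $g$ is non-negative, $C^2$ and subharmonic on $\mathbb C$, with $g(0)=1-\pi/4>1/5$.

Use coordinates $z=e^{s+\mathrm i\phi}$. Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(d\phi/2\pi)$, and set $M(s)=\|g(e^{s+\mathrm i\,\cdot})\|$. The mean value inequality gives $M\ge g(0)>1/5$, so $M$ is $C^2$.

Differentiating $M^2$ once gives $|M'|\le\|g_s\|$. Differentiating twice, and using $g\ge0$ and $g_{ss}\ge-g_{\phi\phi}$, gives

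$$MM''+(M')^2=\|g_s\|^2+\langle g,g_{ss}\rangle\ge\|g_s\|^2+\|g_\phi\|^2 .$$

Therefore

$$MM''\ge\|g_\phi\|^2.\tag{11}$$

So $M$ is convex. It is bounded as $s\to-\infty$, and hence $M'\ge0$.

*Step 2: a differential inequality.* Let $s_k=k\log4$, and fix $s\in[s_{k-1},s_k]$ with $1\le k\le J$. The hypothesis gives $g\le A_k\min(4,\phi^2)$ for $|\phi|\le\pi$. In particular,

$$M(s)\le4A_k.\tag{12}$$

Put $\delta=M/(2\pi A_k)$ and $x=\delta/\pi$. By (12), $x<1$. The Lipschitz function $\hat g=\max(g-A_k\delta^2,0)$ vanishes for $|\phi|\le\delta$. It satisfies $|\hat g_\phi|\le|g_\phi|$ almost everywhere, and

$$\|\hat g\|\ge M-A_k\delta^2=M(1-x/2).$$

Wirtinger's inequality states that $\int(u')^2\ge(\pi/|I|)^2\int u^2$ when $u$ vanishes at both ends of an interval $I$. Applied to $\hat g$ on $[\delta,2\pi-\delta]$, it yields

$$\|g_\phi\|\ge\frac{\|\hat g\|}{2(1-x)}\ge\frac M2\cdot\frac{1-x/2}{1-x}\ge\frac M2\Big(1+\frac x2\Big).$$

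By (11) and $8\pi^2<80$,

$$M''\ge\frac M4(1+x)\ge\frac M4+\frac{M^2}{80A_k}.\tag{13}$$

*Step 3: summing over scales.* Let $Z(s)=e^{-s/2}(M'(s)+M(s)/2)$ and $Z_k=Z(s_k)$. On $[s_{k-1},s_k]$, inequality (13) gives

$$Z'=e^{-s/2}\Big(M''-\frac M4\Big)\ge\frac{2^{-k}M^2}{80A_k}.\tag{14}$$

Thus $1/10\le Z_0\le Z_1\le\dots\le Z_J$.

Write $h_k=2^k/A_k$, and let $2\le k\le J$. For $s\in[s_{k-1},s_k]$, convexity and $M'\ge0$ give

$$M(s)\ge M(s_{k-2})+(\log4)M'(s_{k-2})\ge2^{k-2}Z_{k-2}.$$

Combined with (12), this shows that $h_kZ_{k-2}\le16$. Inserted in (14), it shows that

$$Z_k\ge Z_{k-1}+\frac{\log4}{1280}h_kZ_{k-2}^2\ge Z_{k-2}\Big(1+\frac{h_kZ_{k-2}}{1000}\Big).$$

It follows that

$$\frac1{Z_{k-2}}-\frac1{Z_k}\ge\frac{h_k}{1000+h_kZ_{k-2}}\ge\frac{h_k}{1016}.$$

The left side telescopes, so $\sum_{k=2}^Jh_k\le1016\cdot20$. Since $A_k\ge1$, the terms with $k\le1$ contribute at most $3$. The total is below $2^{15}$. ∎

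### Proof of Theorem 1

Let $P(z)=\psi_T(\mu z)$ and $U=1+\ell^{-1}\log|P|^2$. For $r\in[1,\kappa]$, let $\theta(r)$ be the least number $A$ such that

$$U(z)\le A\,|z/r-1|^2\qquad\text{for all }z\in\mathbb C .$$

Lemma 1 with $\lambda_1'=\mu r$ shows that $\theta(r)$ exists and is at most $N/\ell$. Taking $z=0$ shows that $\theta(r)\ge1$.

Lemma 1 also gives $\sum_i\theta(\lambda_i'/\mu)\le N/\ell$ for every choice of $\lambda_i'\in[\mu,\lambda_i]$. The function $\theta$ does not depend on that choice, so we may take the supremum in each $\lambda_i'$ separately. With $A_k=\sup_{1\le r\le4^k}\theta(r)$, this yields

$$\sum_kn_kA_k\le N/\ell .$$

The numbers $A_k$ satisfy the hypothesis of Lemma 2, as one sees by taking $z=re^{\mathrm i\phi}$ in the definition of $\theta(r)$. By Cauchy–Schwarz,

$$K(H)=\Big(\sum_k\sqrt{2^kn_k}\Big)^2\le\Big(\sum_kn_kA_k\Big)\Big(\sum_k\frac{2^k}{A_k}\Big)\le\frac{2^{15}N}\ell .$$

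This is the bound on $N$.

The bound on $T$ is trivial if $\kappa=1$, so let $\kappa>1$. Lemma 1 gives $|\psi_T|\le\sqrt\varepsilon$ on $[\mu,L]$. By Chebyshev's extremal theorem, a real polynomial of degree at most $T$ that equals $1$ at $0$ has maximum modulus at least $\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^T$ on $[\mu,L]$. Hence

$$\frac12\log\frac1\varepsilon\le T\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\le\frac{2T}{\sqrt\kappa-1}.\qquad∎$$

## C Proof of Theorem 2

*Setup.* Write $\beta_j=2^j\beta$ and $\eta=\beta^2/\mu$. Fix a unit eigenvector of $H$ whose eigenvalue $\lambda$ lies in band $k$. Let $a$ be $\sqrt\lambda$ times the coordinate of $\mathbf w-\mathbf w^*$ along this vector. Let $b_j$ be $\sqrt\eta$ times the coordinate of $\mathbf v^{(j)}$. Put $\omega=\sqrt{\eta\lambda}$ and $\bar b=\sum_jp_jb_j$.

With an exact gradient, one step of (1) reads

$$b_j^+=(1-\beta_j)b_j+\omega a,\qquad a^+=a-\omega\bar b^+.\tag{15}$$

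A superscript $+$ always denotes the value after this step. The hypotheses of the theorem imply

$$\beta\le\beta_j\le\tfrac18\ \text{ for all }j,\qquad\beta_k\le\omega\le\tfrac18,\qquad p_k\beta_k\ge\tfrac\beta4 .$$

Define

$$\mathcal E=a^2+\omega a\bar b+\sum_jp_j\Big(1-\frac{\beta_j}2\Big)b_j^2,\qquad u=\sum_{j<k}p_jb_j-2b_k,\qquad V=\mathcal E+\frac{p_k\beta_k}{16\omega}\,au .$$

**Lemma 3.** Let $S^2=\sum_jp_jb_j^2$. The quadratic form $V$ satisfies

$$\tfrac34(a^2+S^2)\le V\le\tfrac54(a^2+S^2),\tag{16}$$

and, under the step (15),

$$V^+\le(1-\alpha)V-\frac{p_k\beta_k}{64}a^2.\tag{17}$$

*Proof.*

*Step 1: equivalence of norms.* Since $\sum_jp_j\le1$, we have $|\bar b|\le S$ and $p_k|u|\le3S$. Therefore

$$|V-a^2-S^2|\le\tfrac18|a|S+\tfrac1{16}S^2+\tfrac3{16}|a|S\le\tfrac7{32}(a^2+S^2),$$

which proves (16).

*Step 2: an energy identity.* Let $c_j=(b_j+b_j^+)/2$ and $D=\sum_jp_j\beta_jc_j^2$. From (15),

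$$(a^+)^2+\omega a^+\bar b^+=a^+a=a^2-\omega a\bar b^+,\qquad\Big(1-\frac{\beta_j}2\Big)(b_j^+-b_j)=\omega a-\beta_jc_j .$$

Hence

$$\mathcal E^+-\mathcal E=-2\omega a\sum_jp_jc_j+2\sum_jp_jc_j(\omega a-\beta_jc_j)=-2D.\tag{18}$$

Equation (15) also gives

$$\Big(1-\frac{\beta_j}2\Big)b_j=c_j-\frac{\omega a}2,\qquad\Big(1-\frac{\beta_j}2\Big)b_j^+=(1-\beta_j)c_j+\frac{\omega a}2 .$$

Since $\beta_j,\omega\le1/8$, it follows that

$$|b_j|,\ |b_j^+|\le\frac{16|c_j|+|a|}{15}.\tag{19}$$

*Step 3: the cross term.* Let $\rho=\sqrt{D/(p_k\beta_k)}$. By the definition of $D$ and Cauchy–Schwarz,

$$|c_k|\le\rho,\qquad\sum_{j\ge k}p_j|c_j|\le\sqrt{D/\beta_k}\le\rho,\qquad\sum_{j<k}p_j\beta_j|c_j|\le\sqrt{\beta_kD}\le\beta_k\rho .$$

Put $Q=(16\rho+|a|)/5$. Together with (19), these bounds give

$$\Big|\sum_{j<k}p_j\beta_jb_j-2\beta_kb_k\Big|\le\beta_kQ\le\omega Q,\qquad|\bar b^+-u^+|=\Big|\sum_{j\ge k}p_jb_j^++2b_k^+\Big|\le Q .$$

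Next,

$$u^+-u=\Big(\sum_{j<k}p_j-2\Big)\omega a-\Big(\sum_{j<k}p_j\beta_jb_j-2\beta_kb_k\Big),$$

so $a(u^+-u)\le\omega(-a^2+|a|Q)$. Also,

$$(a^+-a)u^+=-\omega\bar b^+u^+\le\frac\omega4(\bar b^+-u^+)^2\le\frac{\omega Q^2}4 .$$

Adding these two estimates and expanding $Q$, we obtain

$$a^+u^+-au\le\omega\big(-0.79a^2+3.52|a|\rho+2.56\rho^2\big)\le\omega\Big(-\frac{a^2}2+16\rho^2\Big).\tag{20}$$

The last inequality holds because $3.52^2<4\cdot0.29\cdot13.44$.

*Step 4: contraction.* By (18), (20) and $p_k\beta_k\rho^2=D$,

$$V^+-V\le-D-\frac{p_k\beta_k}{32}a^2.\tag{21}$$

By (19) and Cauchy–Schwarz, $b_j^2\le\frac{17}{225}(16c_j^2+a^2)$. Since $\sum_jp_jc_j^2\le D/\beta$, inequality (16) gives $V\le2(a^2+D/\beta)$. Using $p_k\beta_k\ge\beta/4$, we conclude that

$$D+\frac{p_k\beta_k}{64}a^2\ge\frac\beta{256}\Big(a^2+\frac D\beta\Big)\ge\frac\beta{512}V=\alpha V .$$

Substituting this in (21) proves (17). ∎

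### Proof of Theorem 2

Fix an orthonormal eigenbasis of $H$. Let $k(i)$ be the band of $\lambda_i$, and let $V_{i,t}$ be the value of $V$ for the $i$-th eigenvector at time $t$. Define

$$\mathcal F_t=\sum_{i=1}^d\frac{V_{i,t}}{p_{k(i)}\beta_{k(i)}}.$$

Write $\mathbf e_t=\mathbf w_t-\mathbf w^*$ and $\boldsymbol\xi_t=\tilde\nabla_mf(\mathbf w_t)-H\mathbf e_t$. Let $\mathbb E_t$ denote expectation given the earlier batches. Then $\mathbb E_t\boldsymbol\xi_t=0$. By independence within the batch and Definition 1,

$$\mathbb E_t\|\Pi_k\boldsymbol\xi_t\|^2\le\frac1m\mathbb E_t\big[\|\Pi_k\mathbf x\|^2\langle\mathbf x,\mathbf e_t\rangle^2\big]\le\frac{2^k\mu\tau_k}m\|\mathbf e_t\|_H^2.\tag{22}$$

In coordinate $i$, the new state $(a,b_0,\dots,b_J)$ equals the result of the exact step (15) plus the vector

$$\sqrt\eta\,\xi_{t,i}\Big(-\omega\sum_jp_j,\ 1,\dots,1\Big).$$

By (16), the value of $V$ at this vector is at most $\frac54(1+\omega^2)\eta\xi_{t,i}^2\le2\eta\xi_{t,i}^2$. Since $V$ is a quadratic form and the noise has mean zero, the cross term vanishes in expectation. Lemma 3 and (22) therefore give

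$$
\begin{aligned}
\mathbb E_t\mathcal F_{t+1}&\le(1-\alpha)\mathcal F_t-\frac1{64}\|\mathbf e_t\|_H^2+\sum_k\frac{2\eta}{p_k\beta_k}\mathbb E_t\|\Pi_k\boldsymbol\xi_t\|^2\\
&\le(1-\alpha)\mathcal F_t+\Big(\frac{2\beta}m\sum_k\frac{\tau_k}{p_k}-\frac1{64}\Big)\|\mathbf e_t\|_H^2\\
&\le(1-\alpha)\mathcal F_t-\frac1{128}\|\mathbf e_t\|_H^2 ,
\end{aligned}\tag{23}
$$

where the last line uses (4).

The buffers start at zero, and $\beta/4\le p_k\beta_k\le\beta\sqrt\kappa$ for all $k$. With (16), this gives

$$\mathcal F_0\le\frac4\beta\|\mathbf e_0\|_H^2,\qquad\mathcal F_t\ge\frac3{4\beta\sqrt\kappa}\|\mathbf e_t\|_H^2 .$$

Iterating (23) yields $\mathbb Ef(\mathbf w_t)\le\frac{16}3\sqrt\kappa\,(1-\alpha)^tf(\mathbf w_0)$, which proves the first claim.

For the second claim, take expectations in (23), multiply by $(1-\alpha)^{-t-1}$, and sum over $t$. Since $\mathcal F_t\ge0$,

$$\sum_{s\ge0}(1-\alpha)^{-s}\,\mathbb E\|\mathbf e_s\|_H^2\le128\,\mathcal F_0\le\frac1\alpha\|\mathbf e_0\|_H^2 .$$

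By convexity of $f$ and $n\alpha\ge1$,

$$\mathbb Ef(\bar{\mathbf w}_t)\le\frac{(1-\alpha)^t}n\sum_{s\ge t}(1-\alpha)^{-s}\,\mathbb Ef(\mathbf w_s)\le(1-\alpha)^tf(\mathbf w_0).\qquad∎$$
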